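# Short Loops in Distance-Based Revision: Postulate Length versus Size of the Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehmann, Magidor and Schlechta characterized revision by a symmetric distance through a Loop condition of unbounded length. On $n$ models, such a revision is described by $\Theta(n^2\log n)$ bits. We ask how many bits describe an AGM revision that is required to satisfy Loop only for $k$ theories at a time. For $k\le3$ the number is exponential in $n$. For fixed $k\ge4$ and $r=\lfloor k/4\rfloor$, it lies between $n^{2+2/(3r)-o(1)}$ and $n^{2+1/r+o(1)}$. The upper exponent is exact for $r=1,2,3,5$, and for every $r$ if Erdős's girth conjecture holds. No universal postulates that hold for all metrics and use a bounded number of revisions bring the count down to $n^{2+o(1)}$. Finally, for $n\ge6$, the truncated condition characterizes symmetric distances among AGM revisions exactly when $k\ge2\lfloor n/2\rfloor+1$.

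## 1 Introduction

### 1.1 Overview and related work

This paper measures what is lost when the postulates for distance-based revision are shortened.

The AGM postulates [AGM85] allow each theory to rank the models in its own way. On $n$ models, a revision operator therefore consists of exponentially many unrelated rankings. Lehmann, Magidor and Schlechta [LMS01] derive all these rankings from one distance, and point to the resulting polynomial description as an advantage of their semantics. Their characterization of the symmetric case adds one scheme, Loop, whose instances involve arbitrarily many theories.

Can one keep the short description and also have short postulates, perhaps by admitting somewhat more operators? Define the *size* of a class of operators as the binary logarithm of its cardinality. Any semantics for the class, whatever its form, needs that many bits to specify an operator. Revisions by distances form a class of size $\Theta(n^2\log n)$. We prove three results, all for finite sets of models.

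First, we estimate the size of the class given by the AGM postulates and the instances of Loop with at most $k$ theories. For fixed $k$ and $n\to\infty$, we obtain the following.

| $k$ | size |
|---|---|
| at most 3 | at least $2^{n-2}-1$ |
| 4 to 7 | $n^{3+o(1)}$ |
| 8 to 11 | $n^{5/2+o(1)}$ |
| 12 to 15 | $n^{7/3+o(1)}$ |
| 20 to 23 | $n^{11/5+o(1)}$ |
| $4r$ to $4r+3$, any $r\ge1$ | between $n^{2+2/(3r)-o(1)}$ and $n^{2+1/r+o(1)}$ |

The table is unconditional. In its last line, the upper exponent is exact whenever the girth conjecture holds for $r$.

Second, other universal postulates cannot do essentially better. Suppose that they hold for all metrics and that each uses at most $m$ revisions. Then they define a class of size $\Omega(n^{2+1/m})$. So no semantics that includes the metrics and uses $n^{2+o(1)}$ bits can be characterized by such postulates with $m$ fixed.

Third, for $n\ge6$, the representation theorem needs loops of exactly $2\lfloor n/2\rfloor+1$ theories. Longer loops are redundant, and shorter ones do not suffice.

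#### 1.1.1 Related work

Schlechta [Sch04] showed that distance operators have no finite universal characterization, by means of his "hamster wheel". Ben-Naim [BN06] extended this to a very general notion of universal condition, which we adopt. His result covers, on an infinite set, every family lying between the metric operators and all distance operators.

These arguments exhibit an exceptional operator that a given condition fails to reject. In [BN06] it differs from a metric operator at only two arguments. This leaves open that the exceptions are few, so that a slightly larger semantics could absorb them. Our lower bounds exclude that possibility. We know of no earlier upper bound on the number of exceptions. The wheels also give a linear lower bound on the loop length needed for $n$ points, but not its exact value. Turán and Yaggie [TY14] prove non-characterizability in a different setting, with one fixed knowledge base and partial orders.

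Several ideas are borrowed. The frames of Section 2.1 generalize Schlechta's device of hiding comparisons behind smaller distances, and Example 2.2 is a twisted form of his wheel. The use of shattering to count orientations with forbidden subgraphs is due to Kozma and Moran [KM12]; see also [BJS21]. Construction 2.1 uses the induced matchings of Ruzsa and Szemerédi [RS78]. Graphs of large girth are a standard source of space lower bounds, for instance for distance oracles [TZ05].

#### 1.1.2 Structure of this paper

Sections 1.2 to 1.4 fix the framework and state the results we quote. Section 2 works with operators on arbitrary finite sets. It begins with a general method for building examples, and Sections 2.2, 2.3 and 2.4 then prove the three results in the order above. Section 3 restates them for propositional theories.

### 1.2 Revision operators and pseudo-distances

**Notation 1.1.** $U$ is a set of $n\ge2$ points, and $\mathcal Y$ is the set of its non-empty subsets. An *operator* is a function $\mid\;:\mathcal Y\times\mathcal Y\to\mathcal Y$. We often write $a$ for $\{a\}$. The cardinality of $X$ is $\#X$, we put $[p]=\{1,\dots,p\}$, and logarithms are binary.

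**Definition 1.1.** An *AGM operator* is an operator satisfying:

$(\mid1)$ $A\mid B\subseteq B$.

$(\mid2)$ If $A\cap B\ne\emptyset$, then $A\mid B=A\cap B$.

$(\mid3)$ If $B'\subseteq B$ and $(A\mid B)\cap B'\neq\emptyset$, then $A\mid B'=(A\mid B)\cap B'$.

We write $B\le_AC$ if $A\mid(B\cup C)$ meets $B$, and $B<_AC$ if moreover it misses $C$.

We shall use the standard description of AGM operators [KM91] without comment. On points, $\le_A$ is a total preorder with lowest class $A$, and $A\mid B$ is the set of $\le_A$-minimal elements of $B$. Every family of such preorders defines an AGM operator. Sets are compared through their minimal elements, so $\le_A$ is also a total preorder on $\mathcal Y$.

**Definition 1.2.** A *pseudo-distance* is a function $d:U\times U\to[0,\infty)$ with $d(a,b)=0$ iff $a=b$. Let $d(A,B)$ be its minimum on the *rectangle* $A\times B$. The pairs attaining this minimum are the *minimal pairs* of the rectangle, and $A\mid_dB$ is the set of their second components. An operator is *metric* if it equals $\mid_d$ for a symmetric $d$.

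Since $U$ is finite, these are, up to order isomorphism, the identity-respecting pseudo-distances of [LMS01]. A symmetric one becomes a metric when its positive values are rescaled into $[1,2]$.

Every $\mid_d$ is an AGM operator. As $d(A\cup A',B)$ is the smaller of $d(A,B)$ and $d(A',B)$, it also satisfies the left ventilation property noted in [LMS01]:

$(\mid V)$ $(A\cup A')\mid B$ is one of $A\mid B$, $\;A'\mid B$, $\;(A\mid B)\cup(A'\mid B)$.

The operator $\mid_d$ depends only on the ordering of the values of $d$, so there are at most $(n^2)^{n^2}$ such operators. On the other hand, a symmetric $d$ can make each point in one half of $U$ rank the other half in any prescribed order. Hence the metric operators form a class of size $\Theta(n^2\log n)$.

### 1.3 Loops and universal conditions

**Definition 1.3.** A *loop of length $m$* for an AGM operator is a sequence $X_0,\dots,X_{m-1}\in\mathcal Y$ such that
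$$X_{i-1}\le_{X_i}X_{i+1}\qquad\text{for all } i \text{ modulo } m .$$
It is *bad* if one of these inequalities is strict. We consider the condition

$(\mid L_k)$ There is no bad loop of length at most $k$.

$N_k(n)$ is the number of AGM operators on $U$ that satisfy $(\mid L_k)$.

Condition $(\mid L_k)$ consists exactly of those instances of the Loop condition $(\mid S1)$ of [LMS01] that have at most $k$ sets. Loops of length at most two are never bad.

**Fact 1.1** ([LMS01], Proposition 2.2(b)). An AGM operator is metric iff it has no bad loop.

**Definition 1.4** (after [BN06]). A *universal condition of width $m$* on $U$ is an arbitrary relation $\Phi\subseteq\mathcal Y^{3m}$. An operator satisfies it if, for all $A_1,B_1,\dots,A_m,B_m\in\mathcal Y$,
$$(A_1,B_1,A_1\mid B_1,\ \dots,\ A_m,B_m,A_m\mid B_m)\in\Phi .$$

This covers every universally quantified postulate with at most $m$ occurrences of the operator, nested or not, and every conjunction of such postulates. The relation may depend on $U$ in any way. For $k\ge2$, the AGM conditions together with $(\mid L_k)$ have width $k$.

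### 1.4 Combinatorial tools

Let $z_r(p)$ be the largest number of edges in a bipartite graph with $p$ vertices on each side and no cycle of length at most $2r$. All cycles of such a graph have length at least $2r+2$. The *girth conjecture for $r$* [Erd64] states that $z_r(p)=\Omega(p^{1+1/r})$.

**Fact 1.2.**

1. The conjecture holds for $r=1,2,3,5$. For $r=1$ use complete bipartite graphs, for $r=2$ projective planes, and for $r=3,5$ see [Ben66].
2. For every fixed $r$, $z_r(p)=\Omega(p^{1+2/(3r)})$. A slightly stronger bound is proved in [LUW95].
3. For all $p,r\ge1$, $z_r(p)\ge\frac12p^{1+1/(2r)}$.

We recall the usual argument for (3), since we need it uniformly in $r$. Put $D=p^{1/(2r)}$. If $D<2$, take a perfect matching. Otherwise choose each edge independently with probability $D/p$. The expected number of edges is $pD$, and the expected number of cycles of length at most $2r$ is at most $\sum_{j=2}^rD^{2j}/(2j)\le p$. Delete one edge from each such cycle.

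**Fact 1.3** ([Beh46]). For $p\ge2$ there is a set $S$ of integers in $[1,p/2]$, with $\#S\ge p\,2^{-O(\sqrt{\log p})}$, in which $s+s''=2s'$ implies $s=s'=s''$.

A family $\mathcal F$ of sets *shatters* $W$ if every subset of $W$ has the form $F\cap W$ with $F\in\mathcal F$.

**Fact 1.4** ([Sau72], [She72]). If a family of subsets of an $M$-element set shatters no set of more than $D$ elements, it has at most $\sum_{i\le D}\binom Mi\le(M+1)^D$ members.

## 2 The algebraic results

### 2.1 Introduction

Our lower bounds start from a distance with many ties, of which a single revision sees at most one. The ties can then be broken independently.

**Definition 2.1.** A *frame* consists of a symmetric integer-valued pseudo-distance $\lambda$ and a set $T$ of positive integers, such that every rectangle with $\lambda(A,B)\in T$ has at most two minimal pairs. Values of $\lambda$ are called *levels*.

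A rectangle of positive level has disjoint sides, so we may identify its elements with unordered pairs. The *graph* $\Gamma$ of the frame has as vertices the unordered pairs with level in $T$. Two distinct vertices are adjacent if they are the minimal pairs of some rectangle.

Let $O$ be an orientation of $\Gamma$. In each rectangle we *keep* all minimal pairs, with one exception: if the level is in $T$ and there are two minimal pairs $g\to g'$, we keep only $g$. Let $A\mid_OB$ be the set of second components of the pairs kept in $A\times B$.

**Lemma 2.1.**

1. Different orientations give different operators.
2. If $O$ has no directed cycle of length at most $m$, then on any $m$ arguments $\mid_O$ agrees with some metric operator. If $O$ is acyclic, then $\mid_O$ is metric.
3. $\mid_O$ is an AGM operator.
4. Let $X_0,\dots,X_{m-1}$ be a bad loop of $\mid_O$. Then all rectangles $X_i\times X_{i+1}$ have the same level, which lies in $T$. Let $g_i$ be the pair kept in $X_i\times X_{i+1}$. For each $i$, either $g_{i-1}=g_i$ or $g_{i-1}\to g_i$, and the second case occurs at least once.

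**Proof:**

(1) The two minimal pairs of a rectangle $A\times B$ differ in some component. So $A\mid_OB$ or $B\mid_OA$ shows which one was kept.

(2) The $m$ rectangles involve at most $m$ edges of $\Gamma$, and these contain no directed cycle. Choose a function $h$ from the vertices of $\Gamma$ to $[0,1)$ that increases strictly along these edges. Put $h=0$ on all other pairs. In each of the $m$ rectangles, the minimal pairs for $\lambda+h$ are the kept pairs. If $O$ is acyclic, do the same with all edges.

(3) Each instance of an AGM condition involves at most two arguments. An orientation of a simple graph has no directed cycle of length at most two, so (2) applies.

(4) Put $R_i=X_i\times(X_{i-1}\cup X_{i+1})$. The $i$-th inequality says that some pair kept in $R_i$ lies in $X_i\times X_{i-1}$. Thus $\lambda(X_{i-1},X_i)\le\lambda(X_i,X_{i+1})$ for all $i$, and these levels are all equal. If the common level were outside $T$, all minimal pairs of each $R_i$ would be kept, and no inequality would be strict.

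So the level is in $T$, and exactly one pair is kept in $R_i$. It lies in $X_i\times X_{i-1}$ and is kept there too, so it is $g_{i-1}$. The pair $g_i$ is also minimal in $R_i$. Hence $g_{i-1}=g_i$ or $g_{i-1}\to g_i$. In the first case the kept pair lies in $X_i\times X_{i+1}$, and the $i$-th inequality is not strict. $\Box$

### 2.2 The result for loops of bounded length

We first observe that loops of length three leave exponential freedom.

**Example 2.1.** Let $n\ge3$, let $Q$ consist of two points, and put $P=U\setminus Q$. Let $\lambda$ be $2$ between $P$ and $Q$, and $1$ between other distinct points. For each non-empty $A\subseteq P$, the two points of $Q$ form the top class of the preorder $\le_A$ of $\mid_\lambda$. Break this tie in either direction, independently for each $A$.

We obtain AGM operators with $A\mid B\subseteq A\mid_\lambda B$, and with equality unless $\lambda(A,B)=2$. Along a loop, $\lambda(X_i,X_{i+1})$ is therefore constant, and along a bad loop it equals $2$. The sets of a bad loop thus lie alternately in $P$ and in $Q$, so its length is even. Hence $(\mid L_3)$ holds, and $\log N_3(n)\ge2^{n-2}-1$.

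**Proposition 2.2.** Let $k\ge4$ and $r=\lfloor k/4\rfloor$.

(a) For all $n\ge2$, $\quad\log N_k(n)\le9\,n^{2+1/r}\log n$.

(b) For all $n\ge8$, $\quad\log N_k(n)\ge n\,z_r(\lfloor n/4\rfloor)\,2^{-c\sqrt{\log n}}$, where $c$ is an absolute constant.

Consequently, for fixed $k$, we have $\log N_k(n)\ge n^{2+2/(3r)-o(1)}$. If the girth conjecture holds for $r$, and in particular if $r\in\{1,2,3,5\}$, then
$$\log N_k(n)=n^{2+1/r+o(1)} .$$

The consequences follow from (a), (b) and Fact 1.2. We prove (a) in Lemmas 2.3 to 2.6. The operator is first reduced to a list of comparisons between pairs of points. We then show that few of these comparisons can be chosen independently.

**Lemma 2.3.** Let $\mid$ be an AGM operator satisfying $(\mid L_4)$. For $a\in A$ and $b\in B$,
$$b\in A\mid B\ \text{ and }\ a\in b\mid A\quad\Longleftrightarrow\quad a\in B\mid A\ \text{ and }\ b\in a\mid B. \tag{1}$$
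Moreover,
$$A\mid B=\bigcup_{a\in B\mid A}a\mid B, \tag{2}$$
and $(\mid V)$ holds.

**Proof:** Assume the left side of (1). Then $a\le_bA$ and $b\le_AB$. We always have $A\le_Ba$ and $B\le_ab$, so $a,b,A,B$ is a loop. It is not bad, whence $a\le_BA$ and $b\le_aB$. This is the right side of (1). The converse follows by exchanging the roles of $A$ and $B$.

Since $b\mid A$ is never empty, (1) gives (2). Finally, $B\mid(A\cup A')$ is $B\mid A$, or $B\mid A'$, or their union. By (2), this gives $(\mid V)$. $\Box$

**Definition 2.2.** The *profile* of an AGM operator is the family of preorders $\le_a$ on $U$, for $a\in U$. A *test* for the profile is an ordered pair $((a,b),(a',b'))$ of elements of $U\times U$ with
$$b\le_ab'\qquad\text{and}\qquad b'<_{a'}b .$$
The operator *passes* the test if $b\in\{a,a'\}\mid\{b,b'\}$, and *fails* it otherwise.

In a test, $a\ne a'$ and $b\neq b'$. An operator $\mid_d$ with this profile passes iff $d(a,b)\le d(a',b')$, whether or not $d$ is symmetric.

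**Lemma 2.4.** An AGM operator satisfying $(\mid V)$ is determined by its profile and the set of tests it passes.

**Proof:** It suffices to decide whether $b\in A\mid B$ when $B=\{b,b'\}$. Call $X\in\mathcal Y$ positive if $b\in X\mid B$, and negative otherwise. By $(\mid V)$, the positive sets are closed under union, and so are the negative sets.

The profile tells us the sets $A^+$ and $A^-$ of positive and negative points of $A$. If one of them is empty, we are done. Otherwise, the tests give the sign of $\{a,a'\}$ for all $a\in A^+$ and $a'\in A^-$.

If some $a\in A^+$ forms a positive pair with every $a'\in A^-$, then $A$ is a union of positive sets. If not, each $a\in A^+$ lies in a negative pair contained in $A$, and $A$ is a union of negative sets. $\Box$

**Definition 2.3.** A passed test $(x,y)$ gives a *step* $x\Rightarrow y$. A failed test $(x,y)$ gives a *strict step* $y\Rightarrow x$. A *conflict of length $\ell\ge1$* is a sequence of steps, strict or not,
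$$(a_0,b_0)\Rightarrow(a_1,b_1)\Rightarrow\dots\Rightarrow(a_\ell,b_\ell)$$
such that $a_\ell=a_0$, $\;b_\ell\le_{a_0}b_0$, and either this inequality or one of the steps is strict.

**Lemma 2.5.** An AGM operator satisfying $(\mid L_{4r})$, where $r\ge1$, has no conflict of length at most $2r$.

**Proof:** Consider a test $((a,b),(a',b'))$, and put $B=\{b,b'\}$. Then $b\in a\mid B$ and $a'\mid B=\{b'\}$. By (2), the test is passed iff $a\le_Ba'$.

Given a conflict, put $B_i=\{b_{i-1},b_i\}$ for $1\le i\le\ell$. For either kind of step, the preceding remarks show that
$$b_{i-1}\in a_{i-1}\mid B_i,\qquad b_i\in a_i\mid B_i,\qquad a_{i-1}\le_{B_i}a_i .$$
The last inequality is strict if the step is strict.

For $0<i<\ell$, the point $b_i$ is $\le_{a_i}$-minimal in both $B_i$ and $B_{i+1}$, so $B_i\le_{a_i}B_{i+1}$. Likewise $B_\ell\le_{a_0}B_1$, and strictly so if $b_\ell<_{a_0}b_0$. Therefore
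$$a_0,\ B_1,\ a_1,\ B_2,\ \dots,\ a_{\ell-1},\ B_\ell$$
is a bad loop of length $2\ell$. It follows that $\ell>2r$. $\Box$

**Lemma 2.6.** Let $r\ge1$. The AGM operators that satisfy $(\mid V)$ and have no conflict of length at most $2r$ form a class of size at most $9n^{2+1/r}\log n$.

**Proof:** There are at most $n^{n^2}$ profiles. Fix one. By Lemma 2.4, we may identify each operator of the class having this profile with the set of tests it passes. Let $\mathcal F$ be the resulting family, and let $W$ be a non-empty set of tests shattered by $\mathcal F$. Regard $W$ as the edge set of an undirected multigraph $G$ on $U\times U$. We claim:

(i) $G$ has no cycle of length at most $2r$, where two parallel edges count as a cycle.

(ii) No path of length at most $2r$ joins two distinct vertices with the same first component.

Suppose there is such a cycle or path. Write its ends as $(a,b)$ and $(a,b')$, with $b=b'$ for a cycle. Its edges are distinct tests. So, for either direction of travel, shattering gives an operator that turns all of them into steps in that direction. Each edge gives a strict step in exactly one of the two directions.

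If $b$ and $b'$ are not $\le_a$-equivalent, travel from the greater to the smaller. If they are equivalent, choose a direction in which some step is strict. In both cases an operator of the class has a conflict of length at most $2r$. This contradiction proves (i) and (ii).

By repeatedly deleting vertices of degree less than $\#W/n^2$, we obtain a non-empty subgraph with minimum degree $\delta\ge\#W/n^2$. From any of its vertices start at least $(\delta-1)^r$ non-backtracking walks of length $r$. Their endpoints are distinct by (i), and have distinct first components by (ii). Thus $(\delta-1)^r\le n$, and
$$\#W\le n^2(n^{1/r}+1)\le2n^{2+1/r}.$$
There are fewer than $n^4$ tests, so Fact 1.4 gives $\log\#\mathcal F\le8n^{2+1/r}\log n$. The choice of the profile adds at most $n^2\log n$. $\Box$

Lemmas 2.3, 2.5 and 2.6 prove Proposition 2.2(a).

The loop in Lemma 2.5 uses two sets for each comparison. To match the upper bound, we build a frame in which every bad loop must do the same.

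**Construction 2.1.** Put $p=\lfloor n/4\rfloor$, and take $S$ from Fact 1.3. Let $H\subseteq\mathbb Z_p\times\mathbb Z_p$ be the edge set of a bipartite graph with $z_r(p)$ edges and no cycle of length at most $2r$. Put
$$E=\{(t,s,s')\in[p]\times S\times S:\ (t+s,t+s')\in H\}.$$
If $H$ runs through the $p$ cyclic shifts of its second side, the numbers $\#E$ add up to $\#H\cdot(\#S)^2$. After such a shift, we may therefore assume
$$\#E\ge z_r(p)\,(\#S)^2/p. \tag{3}$$

Choose $4p$ distinct points $a_x,b_x,a'_x,b'_x$ of $U$, with $x\in\mathbb Z_p$. For $t\in[p]$ and $s\in S$, let
$$e(t,s)=\{a_{t+s},\,b_{t+2s}\},\qquad f(t,s)=\{a'_{t+2s},\,b'_{t+s}\}.$$
These pairs are all distinct, since the two indices determine $s$ and $t$. Define $\lambda$ as follows.

- The pairs $e(t,s)$ and $f(t,s)$ have level $t+1$.
- All pairs $\{a'_x,b_y\}$, and the pairs $\{a_x,b'_y\}$ with $(x,y)\in H$, have level $p+2$.
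- All other pairs of distinct points of $U$ have level $1$.

Finally, let $T=\{2,\dots,p+1\}$.

**Lemma 2.7.** Construction 2.1 gives a frame whose graph has $\#E$ edges. For every orientation $O$, the operator $\mid_O$ satisfies $(\mid L_{4r+3})$.

**Proof:** We first show:
$$\text{if } s\ne s',\ u\in e(t,s)\text{ and } v\in e(t,s'),\text{ then }\lambda(u,v)\le1. \tag{4}$$
Up to symmetry, only $u=a_{t+s}$ and $v=b_{t+2s'}$ need checking. If their level exceeds $1$, they form a pair $e(t'',s'')$. Subtracting indices gives $s''\equiv2s'-s\pmod p$. Both $s+s''$ and $2s'$ lie in $[2,p]$, so they are equal, and $s=s'$. This proves (4). The same statement holds for $f$, with the same proof.

Consider a rectangle $A\times B$ of level $t+1\in T$. By (4), it contains at most one pair $e(t,s)$ and at most one pair $f(t,s')$. So we have a frame.

Suppose the rectangle contains both, say with $a_{t+s}\in A$. Then $a'_{t+2s'}\notin B$, because these two points are at level $1$. Hence $b'_{t+s'}\in B$, which forces $(t+s,t+s')\in H$. Conversely, if $(t+s,t+s')\in H$, then $e(t,s)$ and $f(t,s')$ are the minimal pairs of
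$$\{a_{t+s},a'_{t+2s'}\}\times\{b_{t+2s},b'_{t+s'}\}.$$
Thus $\Gamma$ has $\#E$ edges and is a disjoint union of copies of subgraphs of $H$, one for each $t$. Its cycles have length at least $2r+2$.

Now take a bad loop $X_0,\dots,X_{m-1}$, with kept pairs $g_i$ as in Lemma 2.1(4). Suppose $g_{i-1}\to g_i\to g_{i+1}$. Then $g_{i-1}$ and $g_{i+1}$ are distinct pairs of the same level, both of type $e$ or both of type $f$. The first has a point in $X_i$, and the second has a point in $X_{i+1}$. By (4), $\lambda(X_i,X_{i+1})\le1$, contrary to Lemma 2.1(4).

Hence at most $m/2$ indices satisfy $g_{i-1}\to g_i$. These edges form a non-empty closed directed walk, which contains a cycle of $\Gamma$. So $m/2\ge2r+2$. $\Box$

Since $k\le4r+3$, Lemmas 2.1 and 2.7 give $\log N_k(n)\ge\#E$. Part (b) now follows from (3) and Fact 1.3. $\Box$ (Proposition 2.2)

### 2.3 The result for arbitrary universal conditions

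We now allow any postulates of bounded width, and we include distances that are not symmetric.

**Proposition 2.8.**

(a) Let $n\ge6$ and $m\ge2$. If a universal condition of width $m$ holds for all metric operators on $U$, then the AGM operators satisfying it form a class of size at least
$$\tfrac12\lfloor n/6\rfloor^{2+1/m}.$$

(b) Let $r\ge1$. There is a universal condition of width $6r+1$ that holds for all operators $\mid_d$, symmetric or not, and defines a class of size at most $9n^{2+1/r}\log n$. If the condition need only hold for metric operators, width $4r$ suffices.

For (a) we use a simpler frame, which avoids the loss caused by Fact 1.3.

**Construction 2.2.** Put $p=\lfloor n/6\rfloor$, and let $H\subseteq[p]\times[p]$ be any bipartite graph. Choose distinct points $a_x,b'_x$ for $x\in[p]$, and $a'_x,b_x$ for $x\in[2p]$. For $t,x\in[p]$, give level $t+1$ to
$$e(t,x)=\{a_x,b_{x+t}\}\qquad\text{and}\qquad f(t,x)=\{a'_{x+t},b'_x\}.$$
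Give level $p+2$ to all pairs $\{a'_x,b_y\}$, and to the pairs $\{a_x,b'_y\}$ with $(x,y)\in H$. Give level $1$ to all other pairs of distinct points. Let $T=\{2,\dots,p+1\}$.

**Lemma 2.9.** Construction 2.2 gives a frame whose graph consists of $p$ disjoint copies of $H$.

**Proof:** Every pair of level at least $2$ joins a point named $a$ or $a'$ to a point named $b$ or $b'$. So in a rectangle of level $t+1\in T$, one side contains only points of the first kind, and the other only points of the second.

If the rectangle contained $e(t,x)$ and $e(t,y)$ with $x<y$, it would contain $\{a_y,b_{x+t}\}$, whose level is less than $t+1$. The same argument applies to $f$. So we have a frame.

A rectangle of level $t+1$ containing $e(t,x)$ and $f(t,y)$ contains $\{a_x,b'_y\}$, which forces $(x,y)\in H$. Conversely, if $(x,y)\in H$, these two pairs are the minimal pairs of $\{a_x,a'_{y+t}\}\times\{b_{x+t},b'_y\}$. $\Box$

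**Proof of Proposition 2.8:**

(a) Put $r=\lfloor m/2\rfloor$. In Construction 2.2, take $H$ with $z_r(p)$ edges and no cycle of length at most $2r$. All cycles of $\Gamma$ have length at least $2r+2>m$. By Lemma 2.1(2), every $\mid_O$ agrees with a metric operator on any $m$ arguments, and therefore satisfies the condition. This gives $2^{p\,z_r(p)}$ distinct AGM operators. By Fact 1.2(3), $p\,z_r(p)\ge\frac12p^{2+1/m}$.

(b) Take the condition that on any $6r+1$ arguments the operator agrees with some $\mid_d$. It implies the AGM conditions and $(\mid V)$, whose instances involve at most three arguments.

A conflict of length $\ell$ is witnessed by $3\ell+1$ values. These are $a\mid B$, $\;a'\mid B$ and $\{a,a'\}\mid B$ for each of its tests, where $B=\{b,b'\}$, together with $a_0\mid\{b_0,b_\ell\}$. A pseudo-distance producing these values would satisfy
$$d(a_0,b_0)\le d(a_1,b_1)\le\dots\le d(a_\ell,b_\ell)\le d(a_0,b_0)$$
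with one inequality strict. So there is no conflict of length at most $2r$, and Lemma 2.6 applies. The last sentence of (b) is Proposition 2.2(a). $\Box$

**Corollary 2.10.**

1. For infinitely many $n$, let $\mathcal C_n$ be a class of operators on $n$ points that contains the metric operators and has size $n^{2+o(1)}$. Then the classes $\mathcal C_n$ cannot all be defined by universal conditions of one fixed width.
2. Consider universal conditions that hold for all metric operators and define a class of size at most $n^2\log^2n$. Their least possible width is $\Theta(\log n/\log\log n)$. The same is true if they must hold for all pseudo-distances.

**Proof:** Part (1) is immediate from Proposition 2.8(a). In (2), the same bound forces $\lfloor n/6\rfloor^{1/m}=O(\log^2n)$, which gives the lower estimate on $m$. For the upper estimate, apply Proposition 2.8(b) with $r=\lceil2\log n/\log\log n\rceil$, so that $n^{1/r}\le\sqrt{\log n}$. $\Box$

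Part (1) reaches beyond distance operators. It applies, for instance, to revision by Pareto minimization of any fixed number of distances, since such an operator is described by $O(n^2\log n)$ bits.

It is observed in [LMS01] that revision gives only a coarse view of the underlying distance. Construction 2.2 shows what this costs an observer who wants to identify the operator.

**Corollary 2.11.** Among the operators $\mid_d$, each one can be identified by asking adaptively for $O(n^3)$ of its values. For $n\ge6$, there is a metric operator that cannot be distinguished from all other metric operators by fewer than $\lfloor n/6\rfloor^3$ values, however they are chosen.

**Proof:** By Lemma 2.4, it suffices to find the preorders $\le_A$ with $\#A\le2$. Each takes at most $n$ questions: ask for $A\mid U$, remove the answer from $U$, and repeat.

For the lower bound, take $H$ complete in Construction 2.2, so that $\Gamma$ has $p^3$ edges. Let $O$ direct every edge from its $e$-end to its $f$-end. A directed cycle needs at least two edges in the opposite direction. So $O$ is acyclic, and remains so when any single edge is reversed. Each value of $\mid_O$ depends on at most one edge. Fewer than $p^3$ values leave some edge unused, and reversing it gives a different metric operator with the same values. $\Box$

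### 2.4 The loop length needed for representation

**Proposition 2.12.** Let $n\ge6$. Every AGM operator on $U$ satisfying $(\mid L_k)$ is metric iff $k\ge2\lfloor n/2\rfloor+1$.

The following example shows that the bound is necessary.

**Example 2.2.** Put $\ell=\lfloor n/2\rfloor\ge3$, and identify $2\ell$ points of $U$ with $\mathbb Z_{2\ell}$. Give level $2$ to the pairs $D_x=\{x,x+\ell\}$, level $3$ to the pairs $\{x,x+\ell\pm1\}$, and level $1$ to all other pairs of distinct points. Let $T=\{2\}$. This is a frame, and its graph is the cycle $D_0,\dots,D_{\ell-1}$. With the orientation $D_x\to D_{x+1}$, we obtain an AGM operator that satisfies $(\mid L_{2\ell})$ and is not metric.

**Proof:** If a rectangle of level $2$ contains $(x,x+\ell)$ and $(y,y+\ell)$, it contains $(x,y+\ell)$, so $y-x\in\{0,1,-1\}$. No three distinct residues modulo $2\ell$ are pairwise adjacent. Thus we have a frame, and the rectangles $\{x,x+1\}\times\{x+\ell,x+\ell+1\}$ give exactly the stated edges.

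For $B=\{x+\ell,x+\ell+1\}$ we have
$$\{x,x+1\}\mid B=\{x+\ell\},\qquad\{x+1\}\mid B=\{x+\ell+1\}.$$
A representing $d$ would therefore satisfy $d(x,x+\ell)<d(x+1,x+\ell+1)$ for every $x$, which is impossible.

Take a bad loop of length $m$, and let $(x_i,x_i+\ell)$ be the pair kept in $X_i\times X_{i+1}$. The rectangle $X_i\times(X_{i-1}\cup X_{i+1})$ has level $2$ and contains both $(x_{i-1}+\ell,x_{i-1})$ and $(x_i,x_i+\ell)$. By the first paragraph and Lemma 2.1(4),
$$x_i=x_{i-1}+\ell+\varepsilon_i\qquad\text{with }\varepsilon_i\in\{0,1\},$$
and some $\varepsilon_i$ equals $1$.

The points $x_{i-1}+\ell\in X_i$ and $x_{i+1}\in X_{i+1}$ differ by $\ell+\varepsilon_i+\varepsilon_{i+1}$. Their level is at least $2$, so $\varepsilon_i+\varepsilon_{i+1}\le1$. Hence $\sigma=\sum_i\varepsilon_i$ satisfies
$$1\le\sigma\le m/2\qquad\text{and}\qquad m\ell+\sigma\equiv0\pmod{2\ell}.$$
In particular, $\ell$ divides $\sigma$. If $m\le2\ell$, this forces $\sigma=\ell$ and $m=2\ell$. But then $m\ell+\sigma\equiv\ell\pmod{2\ell}$, a contradiction. $\Box$

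**Proof of sufficiency in Proposition 2.12:** Let $\mid$ be an AGM operator that satisfies $(\mid L_4)$ and has a bad loop. By Fact 1.1, it suffices to find a bad loop of length at most $2\lfloor n/2\rfloor+1$. We turn the given loop into a cycle of pairs of points, shorten the cycle, and turn it back into a loop.

*Step 1: comparing pairs.* Put
$$\mu(A,B)=\{(a,b)\in A\times B:\ b\in A\mid B,\ a\in b\mid A\}.$$
Its second projection is $A\mid B$. By (1), $\mu(B,A)$ is the transpose of $\mu(A,B)$. For $A'\subseteq A$ and $B'\subseteq B$, we have:
$$\text{if }\mu(A,B)\text{ meets }A'\times B',\text{ then }\mu(A',B')=\mu(A,B)\cap(A'\times B'). \tag{5}$$
Indeed, for $A'=A$ this follows from $(\mid3)$, and for $B'=B$ it follows by transposition. The general case combines the two.

Write $(a,b)\preceq(a',b')$ if $(a,b)\in\mu(\{a,a'\},\{b,b'\})$. Call this comparison strict if the converse fails. Both notions are invariant under transposing the two pairs simultaneously. When $a\ne b$ and $a'\neq b'$, we regard the comparison as an *arc* from $\{a,b\}$ to $\{a',b'\}$. An arc that is not strict can be reversed.

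For an arc, the sets $\{a,a'\}$ and $\{b,b'\}$ are disjoint. Otherwise $(\mid2)$ would give first $b\in\{a,a'\}$ and then $a=b$. It follows that an arc from a pair to itself is not strict. It also follows that an arc from $\{w,x\}$ to a different pair $\{w,y\}$ is just the comparison $x\le_wy$, strict iff $x<_wy$. In particular, any two intersecting pairs are joined by an arc in some direction.

*Step 2: from the loop to a cycle.* Call a closed walk of arcs a *bad cycle* if one of its arcs is strict. Let $X_0,\dots,X_{m-1}$ be a bad loop.

If $X_i$ meets $X_{i+1}$, then $(\mid2)$ and the $i$-th inequality show that $X_{i-1}$ meets $X_i$. All consecutive sets would then meet, and by $(\mid2)$ no inequality would be strict. So consecutive sets are disjoint.

Choose $(u_i,v_i)\in\mu(X_i,X_{i+1})$. The set $\mu(X_i,X_{i-1}\cup X_{i+1})$ meets $X_i\times X_{i-1}$, so by (5) it contains $(v_{i-1},u_{i-1})$. If the $i$-th inequality is strict, it does not contain $(u_i,v_i)$. By (5) again,
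$$(v_{i-1},u_{i-1})\preceq(u_i,v_i),$$
strictly whenever the $i$-th inequality is strict. So there is a bad cycle.

*Step 3: a shortest bad cycle.* Let $e_1,\dots,e_\ell$ be a shortest bad cycle. Then $\ell\ge2$. Its pairs are distinct, since a repetition would split it into two shorter closed walks, one of them bad.

Pairs that are not cyclically consecutive are disjoint. Otherwise they would be joined by an arc, that is, by a chord. A strict chord closes a shorter bad cycle. A non-strict chord can be used in both directions, and one of the two resulting shorter cycles is bad.

No point lies in three of the pairs. For $\ell\ge4$, two of the three would be non-consecutive. For $\ell=3$, a common point $w$ would give a strict cycle in the preorder $\le_w$.

Suppose that $\alpha$ arcs of the cycle join intersecting pairs and $\beta$ join disjoint pairs, so that $\ell=\alpha+\beta$. At most $\alpha$ points lie in two pairs. Counting the points covered, we get
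$$\alpha+2\beta=2\ell-\alpha\le n. \tag{6}$$

*Step 4: from the cycle to a short loop.* A *state* is an ordered pair $(u,v)$ of distinct points. We say that it *stands at* $u$. Consider three kinds of move, each of which writes down a list of sets.

- A *slide* goes from $(u,v)$ to $(u,v')$, where $v\le_uv'$. It writes nothing.
- A *turn* goes from $(u,v)$ to $(v,u)$. It writes $\{v\}$.
- A *jump* goes from $(u,v)$ to $(u',v')$, where $(u,v)\preceq(u',v')$. It writes $B=\{v,v'\}$ and then $\{u'\}$.

We claim that a closed sequence of moves containing a strict slide or a strict jump writes a bad loop. Such a sequence writes something, since slides alone cannot form a strict cycle.

For a jump, (1) gives $v\in u\mid B$ and $u\le_Bu'$. The latter is the loop inequality at $B$. If the jump is strict, (1) also gives $u<_Bu'$ or $B<_{u'}v'$.

Every other written set is a point $u$ at which we arrive. Suppose we arrive in state $(u,v)$ and, after some slides, leave from state $(u,\bar v)$. The preceding written set $X$ contains $v$. The following written set $Y$ has $\bar v$ as a $\le_u$-minimal element. Thus
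$$X\le_uv\le_u\bar v\le_uY,$$
which is the loop inequality at $u$. A strict slide makes it strict. A strict jump makes the inequality at $B$ or the one at $u'$ strict. This proves the claim.

Now follow the cycle of Step 3, starting with some ordering of one of its pairs. An arc between intersecting pairs takes at most one turn, to stand at the common point, followed by a slide. An arc between disjoint pairs takes one jump, whichever ordering we hold, by invariance under transposition. At the end, at most one turn restores the initial ordering. So we write at most $\alpha+2\beta+1$ sets.

If $\alpha=0$, then (6) bounds this number by $2\lfloor n/2\rfloor+1$. If $\alpha>0$, begin with an arc between intersecting pairs, standing at their common point. This saves one turn, and the length is at most $\alpha+2\beta\le n\le2\lfloor n/2\rfloor+1$. $\Box$ (Proposition 2.12)

## 3 The logical results

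Let $\mathcal L$ be a propositional language with $v\ge3$ variables, and let $U$ be its set of $n=2^v$ models. As in [LMS01], a revision $*$ takes two consistent theories to a consistent, deductively closed theory, and respects logical equivalence. Write $M(T)$ for the set of models of $T$, and $T\vee T'$ for a theory with models $M(T)\cup M(T')$.

Every subset of $U$ is definable. So the equation
$$M(T*T')=M(T)\mid M(T')$$
gives a bijection between revisions and operators. Under it, the AGM postulates $(*2)$ to $(*4)$ of [LMS01] become $(\mid1)$ to $(\mid3)$. Condition $(\mid L_k)$ becomes the following part of their postulate $(*S1)$, with indices modulo $m$:

$(*L_k)$ For $m\le k$: if $T_i*(T_{i-1}\vee T_{i+1})$ is consistent with $T_{i-1}$ for $i=1,\dots,m-1$, then $T_0*(T_{m-1}\vee T_1)$ is consistent with $T_1$.

**Proposition 3.1.**

(a) Fix $k\ge4$ and put $r=\lfloor k/4\rfloor$. As $v\to\infty$, the AGM revisions satisfying $(*L_k)$ form a class of size between $2^{(2+2/(3r)-o(1))v}$ and $2^{(2+1/r+o(1))v}$. The upper exponent is exact if $r\in\{1,2,3,5\}$, or more generally if the girth conjecture holds for $r$.

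(b) Let $m\ge2$. Consider any set of universally quantified postulates that are valid for all metric revisions and contain at most $m$ occurrences of $*$ each. The AGM revisions satisfying them form a class of size $\Omega(2^{(2+1/m)v})$.

(c) The AGM postulates and $(*L_k)$ characterize revision by symmetric identity-respecting pseudo-distances iff $k\ge2^v+1$.

**Proof:** Parts (a) and (c) are Propositions 2.2 and 2.12, transported by the bijection. For (b), each instance of such a postulate depends on at most $m$ values of the operator. So the postulates hold whenever the operator agrees with some metric operator on any $m$ arguments. That requirement is a universal condition of width $m$, and Proposition 2.8(a) applies. $\Box$

## 4 Conclusion

On a finite language, the Loop condition works at three scales. Loops of four theories reduce the description of an AGM revision from exponential to nearly cubic size. Loops of length $\Theta(\log n/\log\log n)$ reduce it to $n^2\log^2n$ bits, and no universal postulates valid for all metrics achieve this with a smaller order of width. Representation by a distance needs loops of $2\lfloor n/2\rfloor+1$ theories, for $n\ge6$.

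Two exponents remain undetermined. For $r=4$ and $r\ge6$, our bounds on $\log N_{4r}(n)$ are shown to match only under the girth conjecture, and we do not know whether that assumption is needed. For the best universal condition of width $m\ge4$, the exponent is $2+\Theta(1/m)$, but we have not found its exact value.
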